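\documentclass[onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{PPFIFO}{PP/FIFO Rule}

\newcommand{\Verts}{\mathcal{V}}
\newcommand{\OLinks}{\mathcal{O}}
\newcommand{\Ramps}{\mathcal{R}}
\newcommand{\Lin}{\mathcal{L}^{\mathrm{in}}}
\newcommand{\Lout}{\mathcal{L}^{\mathrm{out}}}
\newcommand{\jam}{\rho^{\mathrm{jam}}}
\newcommand{\crit}{\rho^{\mathrm{crit}}}
\newcommand{\fin}{f^{\mathrm{in}}}
\newcommand{\fout}{f^{\mathrm{out}}}
\DeclareMathOperator{\clip}{clip}

\title{A Sharp Threshold for Predicting Equilibrium Flows\\ in Acyclic Traffic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
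We study the compartmental traffic model of Coogan and Arcak on acyclic networks with constant input flows that may exceed capacity. The best metered equilibrium of this model solves a linear program. We determine how accurately the unmetered equilibria can be predicted. The answer depends on the \emph{share} of a downstream link that the junction rule guarantees to each route. Consider networks with share at least $\mu\leq 1/2$, and let $r=(1-\mu)/\mu$. Any two equilibrium flows agree within the factor $r$, and all of them can be predicted in polynomial time within any fixed factor above $\sqrt r$. Predicting even one of them within any factor below $\sqrt r$ is PPAD-hard. At $\mu=1/2$ the equilibrium flow is unique, yet computing it exactly is at least as hard as solving mean payoff games. With no restriction on the share, exact computation is PPAD-complete for the demand functions of the Cell Transmission Model and FIXP-complete for linear supply and demand functions. Finally, ramp metering improves the long-run flow of an onramp by at most the factor $1/\mu$, which is sharp, and estimating its throughput gain over the worst equilibrium within a factor below $\sqrt r$ is NP-hard.
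\end{abstract}

\section{Introduction}

When more traffic arrives at a road network than it can carry, queues spill back through the junctions and decide which onramps are served. Predicting the resulting steady state is the first step in judging whether control is worthwhile. For the \emph{Cell Transmission Model (CTM)} \cite{Daganzo} on a single freeway, the equilibria are described in \cite{Gomes}. Coogan and Arcak \cite{CA} extend the model to acyclic networks with proportional priority, first-in-first-out (PP/FIFO) junctions. They prove that an equilibrium flow exists for every constant input, that it is unique on polytrees, and that the best equilibrium attainable by ramp metering solves a linear program. Their existence proof rests on a fixed point theorem. It leaves open how to find an unmetered equilibrium, how far apart two equilibria can be, and how much metering can gain.

We answer these three questions in terms of one parameter. At a congested junction, the PP/FIFO rule guarantees a queued incoming link a certain fraction of the flow into each outgoing link. The \emph{share} of a network is the smallest product of these fractions along a route. For networks with share at least $\mu\leq 1/2$, the sharp constants are
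\[
\frac1\mu\ \text{ for the gain of metering},\qquad
\frac{1-\mu}{\mu}\ \text{ for the spread of the equilibria},
\]
\[
\sqrt{\frac{1-\mu}{\mu}}\ \text{ for prediction in polynomial time}.
\]
The last constant is sharp unless every problem in PPAD \cite{Papadimitriou}, such as finding a Nash equilibrium of a two-player game, can be solved in polynomial time.

Uniqueness and efficient approximation therefore end at the same point, $\mu=1/2$. Consider identical roads joined by diverges and two-way merges. If each route meets at most one merge, the equilibrium flow is unique and can be approximated efficiently to any fixed accuracy. If routes may meet two merges, it is PPAD-hard to predict it within any factor below $\sqrt3$. We also classify the complexity of exact computation. The share typically decays geometrically with the number of merges on a route, so our upper bounds are most informative when that number is small. The hardness results are worst-case statements about equilibria and make no assertion about stability.

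Several earlier works are close to ours. Jin \cite{JinExist} proves existence of stationary states of kinematic wave networks by Brouwer's theorem, and the levels used below adapt his critical demand levels \cite{JinSolver} to general demand functions. Static network loading with spillback is formulated in \cite{BR}. We are not aware of complexity bounds for these problems. Convergence to equilibrium is a separate question. Under strictly feasible inputs it holds on polytrees \cite{CApoly}, and it is reported to fail on some acyclic networks \cite[Section 10.40.1]{Senge}. For this reason we prove the bound on metering for all trajectories, not only for equilibria. Under the monotone routing policies of \cite{CLS}, by contrast, the network attains maximal throughput without metering.

Outside of traffic, our description of equilibria resembles the bottleneck conditions of fair resource allocation \cite{BG,BonaldRoberts,Dolev}. Related allocation problems with strict priorities are PPAD-complete \cite{Kintali}. Here hardness sets in at any departure from equal priorities. Our reductions start from \cite{Pure} and \cite{EY}, and our algorithm follows the classical idea of iterating an order-reversing map and measuring progress by ratios, as in Thompson's metric \cite{Thompson}.

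Section \ref{sec:model} recalls the model and defines the share. Section \ref{sec:equil} characterizes and bounds the equilibria. Section \ref{sec:hard} proves the matching hardness results, and Section \ref{sec:meter} treats ramp metering. Two longer proofs appear in the appendix.

\section{Traffic Network Model}
\label{sec:model}

\subsection{Network structure}

A network consists of a finite acyclic directed graph with \emph{junctions} $\Verts$ and \emph{ordinary links} $\OLinks$, together with \emph{onramps} $\Ramps$. Each link $l$ enters a junction $\sigma(l)$, and each ordinary link leaves a junction $\tau(l)$. The sets of links entering and leaving $v$ are $\Lin_v\neq\emptyset$ and $\Lout_v$. A junction with $\Lout_v=\emptyset$ is a \emph{sink}, and no onramp enters a sink. The \emph{split ratio} $\beta_{lk}$ is positive if $\sigma(l)=\tau(k)$ and zero otherwise, and $\sum_k\beta_{lk}\leq 1$.

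A \emph{route} is a sequence $l_0,\ldots,l_p$ with $p\geq1$, $l_0\in\Ramps$, and $\sigma(l_j)=\tau(l_{j+1})$. Let $P_{kl}$ be the sum, over the routes from $l$ to $k$, of the product of the split ratios along the route. A vector $s$ of onramp flows determines the link flows through conservation:
\begin{equation}
\label{eq:flows}
f_l=s_l\quad (l\in\Ramps),\qquad f_k=\sum_{j}\beta_{jk}f_j=\sum_{l\in\Ramps}P_{kl}s_l\quad (k\in\OLinks).
\end{equation}
The matrix $P$ is computed in polynomial time by following a topological order.

\subsection{Supply, demand, and dynamics}

Each link has a density $\rho_l$ and a \emph{demand} $D_l(\rho_l)$. Each ordinary link also has a \emph{supply} $S_l(\rho_l)$.

\begin{assum}
\label{assum:fd}
Each $D_l$ is Lipschitz and nondecreasing with $D_l(0)=0$. For $l\in\Ramps$, it is defined on $[0,\infty)$ and has a finite limit $C_l=D_l(\infty)>0$. For $l\in\OLinks$, the domain is $[0,\jam_l]$, and $S_l$ is Lipschitz and nonincreasing with $S_l(\jam_l)=0$. Moreover, $D_l(\crit_l)=S_l(\crit_l)=C_l>0$ for some $\crit_l$, with $D_l$ strictly increasing on $[0,\crit_l]$ and $S_l$ strictly decreasing on $[\crit_l,\jam_l]$.
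\end{assum}

We call $C_l$ the \emph{capacity} of $l$. An ordinary link is \emph{capped} if $D_l=C_l$ on $[\crit_l,\jam_l]$, as in the CTM. It is \emph{linear} if $D_l(\rho)=a_l\rho$ and $S_l(\rho)=a_l'(\jam_l-\rho)$. Ordinary links are \emph{similar} if $D_l=C_lD$ and $S_l=C_lS$ for one common pair $(D,S)$.

\begin{PPFIFO}[\cite{CA}]
For each junction $v$, let $\alpha^v(\rho)$ be the largest $\alpha\in[0,1]$ such that
\begin{equation}
\label{eq:rule}
\alpha\sum_{j\in\Lin_v}\beta_{jk}D_j(\rho_j)\leq S_k(\rho_k)\qquad\forall k\in\Lout_v.
\end{equation}
Set $\fout_l=\alpha^{\sigma(l)}(\rho)D_l(\rho_l)$ and $\fin_k=\sum_j\beta_{jk}\fout_j$.
\end{PPFIFO}

Given constant input flows $d_l>0$, the dynamics are $\dot\rho_l=d_l-\fout_l$ on onramps and $\dot\rho_l=\fin_l-\fout_l$ on ordinary links. We write $\bar d_l=\min\{d_l,C_l\}$.

\begin{definition}[{\cite[Definition 4]{CA}}]
A vector $s=(s_l)_{l\in\Ramps}$ is an \emph{equilibrium} if there are densities, with the value $\infty$ allowed on onramps, for which the following hold. Every ordinary link has $\fin_l=\fout_l$. Every onramp has $\fout_l=s_l\leq d_l$, and $\rho_l=\infty$ if $s_l<d_l$.
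\end{definition}

The corresponding equilibrium flow is given by \eqref{eq:flows}, and its \emph{throughput} is $\sum_l s_l$.

\subsection{Levels and shares}

For $l\in\OLinks$ and $f\in[0,C_l]$, let $\bar\rho_l(f)$ be the unique density in $[\crit_l,\jam_l]$ with supply $f$. For $l\in\Ramps$, let $\bar\rho_l(f)=\infty$. The \emph{level} of link $l$ at flow $f$ is
\begin{equation}
\lambda_l(f)=\frac{f}{D_l(\bar\rho_l(f))}.
\end{equation}
It is the value of $\alpha^{\sigma(l)}$ at which the link carries $f$ when it holds its longest possible queue. The denominator is continuous and nonincreasing in $f$ and equals $C_l$ at $f=C_l$. Hence $\lambda_l$ is a continuous increasing bijection from $[0,C_l]$ to $[0,1]$. We denote its inverse by $\gamma_l$, and we set $\lambda_l(f)=f/C_l$ for $f>C_l$.

\begin{definition}
For $l\in\Lin_v$ and $k\in\Lout_v$, let $\mu_{lk}$ be the largest number such that
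\begin{equation}
\label{eq:share}
\beta_{lk}\gamma_l(\theta)\geq\mu_{lk}\sum_{j\in\Lin_v}\beta_{jk}\gamma_j(\theta)\qquad\forall\theta\in[0,1].
\end{equation}
The \emph{share} of the network is the minimum of $\prod_{j<p}\mu_{l_jl_{j+1}}$ over all routes $l_0,\ldots,l_p$.
\end{definition}

Suppose that the links entering $v$ are all capped links or onramps, or that they are all similar. Then their levels are ordered in the same way as the ratios $f_l/C_l$, and
\begin{equation}
\label{eq:sharesimple}
\mu_{lk}=\frac{\beta_{lk}C_l}{\sum_j\beta_{jk}C_j}.
\end{equation}
In particular, a junction with one incoming link contributes the factor $1$. A merge of two identical links with equal split ratios contributes $1/2$.

\section{Equilibria with constant input flows}
\label{sec:equil}

\subsection{Characterization}

We first eliminate the densities. Call $s$ \emph{feasible} if $0\leq s\leq\bar d$ and $f_k\leq C_k$ for all $k\in\OLinks$. Onramp $l$ is \emph{blocked} if $s_l<\bar d_l$. A link \emph{leads} if no link entering the same junction has a higher level. A route $l_0,\ldots,l_p$ is a \emph{blocking route} if $l_0,\ldots,l_{p-1}$ lead and $l_p$ is at capacity.

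\begin{prop}
\label{prop:char}
For $0\leq s\leq \bar d$, the following are equivalent.
\begin{enumerate}
\item[(i)] The vector $s$ is an equilibrium.
\item[(ii)] There are $\theta_v\in[0,1]$, equal to $1$ at sinks, with $\lambda_l(f_l)\leq\theta_{\sigma(l)}$ for every link. Equality holds for every blocked onramp and for at least one outgoing link of every junction with $\theta_v<1$.
\item[(iii)] The vector $s$ is feasible, and a blocking route starts at every blocked onramp.
\end{enumerate}
\end{prop}

\begin{proof}
((i) implies (ii)) Take $\theta_v=\alpha^v(\rho)$. An ordinary link has $f_l\leq\min\{D_l(\rho_l),S_l(\rho_l)\}\leq C_l$, so $\rho_l\leq\bar\rho_l(f_l)$. Thus every link satisfies
\[
f_l=\theta_{\sigma(l)}D_l(\rho_l)\leq\theta_{\sigma(l)}D_l(\bar\rho_l(f_l)),
\]
with equality if $\rho_l=\bar\rho_l(f_l)$. This is the case for blocked onramps. If $\theta_v<1$, then \eqref{eq:rule} is tight for some $k$, so $S_k(\rho_k)=f_k\leq D_k(\rho_k)$. This forces $\rho_k\geq\crit_k$, and hence $\rho_k=\bar\rho_k(f_k)$.

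((ii) implies (iii)) All levels are at most $1$, so $s$ is feasible. A link for which equality holds leads. If its level is below $1$, equality also holds for some link directly downstream. Starting from a blocked onramp, whose level is below $1$, we follow such links. By acyclicity we reach a link of level $1$, which is at capacity.

((iii) implies (i)) Choose a blocking route for each blocked onramp. If $v$ lies between two consecutive links of a chosen route, let $\theta_v$ be the highest level entering $v$. Otherwise let $\theta_v=1$. Then $\lambda_l(f_l)\leq\theta_{\sigma(l)}$ for all links. Equality holds on the chosen routes and on onramps with $s_l=C_l$, and we give these links the density $\bar\rho_l(f_l)$. For any other link, the intermediate value theorem provides $\rho_l\in[0,\bar\rho_l(f_l)]$ with $\theta_{\sigma(l)}D_l(\rho_l)=f_l$.

With $\alpha=\theta_v$, the left side of \eqref{eq:rule} equals $f_k$, which is at most $S_k(\rho_k)$. If $\theta_v<1$, a chosen route passes through $v$. Its outgoing link makes \eqref{eq:rule} tight, and its incoming link has positive demand. Hence $\alpha^v(\rho)=\theta_v$ for all $v$. Finally, an onramp with $s_l<d_l$ is blocked or has $s_l=C_l$, so its density is $\infty$.
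\end{proof}

By (iii), subdividing a link into several identical cells does not change the equilibria. Condition (ii) gives a fixed point formulation. Let $\clip(t)=\min\{1,\max\{0,t\}\}$.

\begin{prop}
\label{prop:map}
Fix $\theta_v=1$ at sinks, and consider the map of the box $0\leq s\leq\bar d$, $0\leq\theta\leq1$ given by
\begin{equation}
\label{eq:map}
s_l\mapsto\min\{\bar d_l,C_l\theta_{\sigma(l)}\},\qquad
\theta_v\mapsto\clip\Big(\theta_v+\min_{k\in\Lout_v}\big(\theta_{\sigma(k)}-\lambda_k(f_k)\big)\Big).
\end{equation}
At every fixed point, $s$ is an equilibrium.
\end{prop}

\begin{proof}
The conditions of (ii) on onramps are immediate. Suppose that $\lambda_k(f_k)>\theta_{\sigma(k)}$ for some $k\in\OLinks$, and choose such a $k$ with $v=\tau(k)$ earliest in a topological order. Then $\theta_v=0$ by \eqref{eq:map}. By the choice of $k$, all links entering $v$ have level $0$, so $f_k=0$, a contradiction. The minimum in the second part of \eqref{eq:map} is therefore nonnegative, and it must vanish if $\theta_v<1$.
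\end{proof}

The map is continuous, so Brouwer's theorem recovers the existence result \cite[Proposition 5]{CA} under Assumption \ref{assum:fd}.

\subsection{Uniqueness and approximation}

\begin{lemma}
\label{lem:share}
Let $s$ be an equilibrium of a network with share at least $\mu$. For every blocked onramp $l$, there is an ordinary link $k$ at capacity with $P_{kl}s_l\geq\mu C_k$.
\end{lemma}

\begin{proof}
Let $l=l_0,\ldots,l_p=k$ be a blocking route. Fix $j<p$ and let $\theta$ be the level of $l_j$. Every link $i$ entering $\sigma(l_j)$ has $f_i\leq\gamma_i(\theta)$, with equality for $i=l_j$. So \eqref{eq:share} gives $\beta_{l_jl_{j+1}}f_{l_j}\geq\mu_{l_jl_{j+1}}f_{l_{j+1}}$. Chaining these inequalities yields $P_{kl}s_l\geq s_l\prod_j\beta_{l_jl_{j+1}}\geq\mu f_k=\mu C_k$.
\end{proof}

From now on, unless stated otherwise, $\mu\in(0,1/2]$ and $\kappa\geq1$ are fixed rational numbers, and
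\[
r=\frac{1-\mu}{\mu}\geq1 .
\]
Two nonnegative vectors are \emph{within the factor} $\kappa$ if each is at most $\kappa$ times the other, elementwise. By \eqref{eq:flows}, this relation passes from onramp flows to all link flows. In computational statements, the input consists of the graph and the rational numbers $\beta_{lk}$, $d_l$, $C_l$, together with the rational parameters of any linear links.

\begin{thm}
\label{thm:upper}
Consider networks with share at least $\mu$.
\begin{enumerate}
\item[(a)] Any two equilibria are within the factor $r$. In particular, the equilibrium is unique if $\mu=1/2$.
\item[(b)] If $\kappa>\sqrt r$, one can compute a vector within the factor $\kappa$ of every equilibrium in time polynomial in the input size and $1/(\kappa^2-r)$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $A_{kl}=P_{kl}/C_k$. For $x\geq0$, define
\[
L_l(x)=\min\bigg\{\bar d_l,\ \min_{k:\,A_{kl}>0}\frac{\max\{\mu,\,1-\sum_{j\neq l}A_{kj}x_j\}}{A_{kl}}\bigg\}.
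\]
An equilibrium $s$ satisfies $s\leq L(s)$ by feasibility and $s\geq L(s)$ by Lemma \ref{lem:share}. Let $x^0=0$ and $x^{t+1}=L(x^t)$. Since $L$ reverses order, every equilibrium lies above the even iterates and below the odd iterates.

For $c\geq1$, let
\[
\varphi(c)=\frac{1-1/c}{\mu}+\frac1c=1+r-\frac rc\geq1 .
\]
We claim that $0\leq y\leq cx$ implies $L(x)\leq\varphi(c)L(y)$. Fix $k$ and $l$, and put $h=\sum_{j\neq l}A_{kj}y_j$ and $M=\max\{\mu,1-h\}$. Then
\[
1-\sum_{j\neq l}A_{kj}x_j\leq 1-\frac hc=\Big(1-\frac1c\Big)+\frac{1-h}{c}\leq\Big(1-\frac1c\Big)\frac M\mu+\frac Mc=\varphi(c)M .
\]
Also $\mu\leq\varphi(c)M$ and $\bar d_l\leq\varphi(c)\bar d_l$, which proves the claim.

The numerators in $L$ lie in $[\mu,1]$, so $x^1$ and $x^2$ are within the factor $1/\mu=r+1$. Moreover,
\[
\varphi\Big(r+\frac1t\Big)=r+\frac{1}{rt+1}\leq r+\frac1{t+1}.
\]
By induction, $x^t$ and $x^{t+1}$ are within the factor $r+1/t$ for all $t\geq1$. Letting $t\to\infty$ proves (a).

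For (b), take the least even $t\geq1/(\kappa^2-r)$. Every equilibrium satisfies $x^t\leq s\leq\kappa^2x^t$, so we return $\kappa x^t$. The affine pieces of $L$ have a common denominator of polynomial length, and the iterates are bounded. Their bit length therefore grows only linearly in $t$.
\end{proof}

Networks with share $1/2$ may contain arbitrarily many undirected cycles, so the uniqueness in (a) is not covered by the polytree result \cite[Proposition 6]{CA}.

\section{Complexity of predicting equilibrium flows}
\label{sec:hard}

\subsection{Networks that solve equations}

A FIFO diverge sends proportional copies of one flow to several places, and a merge at capacity subtracts one flow from a constant. We use these two effects to encode equations.

\begin{definition}
A \emph{max-system} has finitely many variables $x_i$ and finitely many \emph{terms}
\begin{equation}
\label{eq:term}
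b-\sum_{j=1}^p g_jx_{i_j},\qquad p\geq0,
\end{equation}
with rational $b<1$ and $g_j>0$. Each term is assigned to one variable, its \emph{owner}, and every variable owns or occurs in some term. A \emph{solution} is a vector in which each variable equals the maximum of $0$ and the terms it owns.
\end{definition}

We associate a network with a max-system as follows. Each variable $x_i$ has an onramp $i$ that enters a junction of its own. The links leaving this junction have positive \emph{weights}. The input flow $d_i$ is the sum of these weights, the split ratios are the weights divided by $d_i$, and $C_i=2d_i$. We write
\begin{equation}
\label{eq:code}
s_i=(1-x_i)d_i,
\end{equation}
so that a link of weight $w$ carries the flow $w(1-x_i)$.

For a term \eqref{eq:term} with owner $x_{i_0}$, let $Z=1-b+\sum_jg_j$ and build the \emph{gate} in Fig.~\ref{fig:gate}. A link $m_0$ of weight $1/Z$ leaves the junction of $i_0$. For $j=1,\ldots,p$, a link $e_j$ of weight $g_j/Z$ leaves the junction of $i_j$ and merges with $m_{j-1}$ into $m_j$, with both split ratios equal to $1$. The link $m_p$ has capacity $1$ and ends in a sink. All links of the gate are similar, have capacity at least $1$, and satisfy
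\begin{equation}
\label{eq:priority}
\frac{g_j}{C_{e_j}}\leq\frac{1-b+g_1+\cdots+g_{j-1}}{C_{m_{j-1}}},\qquad j=1,\ldots,p.
\end{equation}
This can always be arranged by taking $C_{e_j}$ large.

\begin{figure}
\centering
\begin{tikzpicture}[>=latex,j/.style={draw,circle,inner sep=1pt,minimum width=8pt},
l/.style={->,line width=1.2pt},o/.style={->,dashed,line width=1.2pt}]
\node[j] (a) at (0,0) {};
\node[j] (b) at (2.4,0) {};
\node[j] (c) at (4.8,0) {};
\node[j] (d) at (7.2,0) {};
\node[j] (u) at (1.4,-1.2) {};
\node[j] (w) at (3.8,-1.2) {};
\draw[o] (-1.4,0)--node[above]{$i_0$}(a);
\draw[o] (0,-1.2)--node[below]{$i_1$}(u);
\draw[o] (2.4,-1.2)--node[below]{$i_2$}(w);
\draw[l] (a)--node[above]{$m_0$}(b);
\draw[l] (b)--node[above]{$m_1$}(c);
\draw[l] (c)--node[above]{$m_2$}(d);
\draw[l] (u)--node[right]{$e_1$}(b);
\draw[l] (w)--node[right]{$e_2$}(c);
\end{tikzpicture}
\caption{The gate of the term $b-g_1x_{i_1}-g_2x_{i_2}$ owned by $x_{i_0}$. Onramps are dashed, and their junctions may also feed other gates. Only onramp $i_0$ can be blocked by this gate.}
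\label{fig:gate}
\end{figure}

\begin{lemma}
\label{lem:gate}
Under \eqref{eq:code}, the equilibria of this network are exactly the solutions of the max-system.
\end{lemma}

\begin{proof}
Equilibria and solutions both have all $x_i\in[0,1]$. For such $x$, each gate has the following two properties.
\begin{enumerate}
\item[(G1)] Its links are within capacity if and only if $x_{i_0}$ is at least the term.
\item[(G2)] If they are within capacity and $x_i>0$, then onramp $i$ has a blocking route in the gate if and only if $i=i_0$ and $x_{i_0}$ equals the term.
\end{enumerate}
Indeed,
\[
f_{m_p}=1+\frac1Z\Big(b-\sum_jg_jx_{i_j}-x_{i_0}\Big).
\]
Every link of the gate carries at most $f_{m_p}$ and has capacity at least $1$. This proves (G1). It also shows that a gate within capacity contains a link at capacity exactly when $f_{m_p}=1$, that is, when $x_{i_0}$ equals the term. In that case,
\[
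Zf_{m_{j-1}}=Z-\sum_{n\geq j}g_n(1-x_{i_n})\geq1-b+\sum_{n<j}g_n,\qquad Zf_{e_j}=g_j(1-x_{i_j}).
\]
By \eqref{eq:priority}, every $m_{j-1}$ leads, and $e_j$ leads only if $x_{i_j}=0$. Also, $e_j$ is never at capacity, because $g_j<Z$. This proves (G2). The lemma now follows from Proposition \ref{prop:char}(iii).
\end{proof}

Call a max-system \emph{$\mu$-admissible} if each term is a constant or has the form
\begin{equation}
\label{eq:adm}
b-gx_i,\qquad 0<g\leq r(1-b).
\end{equation}
Such a system is realized with share at least $\mu$ in either of two ways.
\begin{enumerate}
\item[(R1)] \emph{At most one merge per route.} Use $C_{m_0}=1$ and $C_{e_1}=r$. Then \eqref{eq:priority} is \eqref{eq:adm}, and the factors \eqref{eq:sharesimple} at the merge are $\mu$ and $1-\mu$.
\item[(R2)] \emph{Identical ordinary links and at most $p$ merges per route, when $\mu=2^{-p}$.} Here $r=2^p-1$. Write $gx_i=\sum_{j=1}^pg_jx_i$ with $g_j=2^{j-1}g/r$, and give all ordinary links capacity $1$. Since $g_j=g/r+g_1+\cdots+g_{j-1}$, condition \eqref{eq:priority} follows from \eqref{eq:adm}.
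\end{enumerate}
In both cases the common pair $(D,S)$ is arbitrary.

\begin{example}
\label{ex:spread}
Let $b=1-1/r$. The system $x_1=\max\{0,b-x_2\}$, $x_2=\max\{0,b-x_1\}$ is $\mu$-admissible and has the solutions $(0,b)$ and $(b,0)$. Onramp $1$ carries $d_1$ in the first equilibrium and $d_1/r$ in the second. Thus Theorem \ref{thm:upper}(a) is sharp, and uniqueness can fail for every $\mu<1/2$.
\end{example}

\subsection{Shares below one half}

When $r>1$, condition \eqref{eq:adm} permits slopes above $1$ provided that $b$ is small. We therefore compute with small variations of the flows and magnify only the results. Fix rational numbers $g\in(1,2]$ and $\delta>0$ with $g\leq r(1-2\delta)$, and write $x_i=\delta y_i$. In the variables $y$, every term with one variable, constant part at most $2$, and slope at most $g$ is $\mu$-admissible. A \emph{signal} is a variable $y_i$ that lies in $[0,1]$ in every solution.

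\begin{lemma}
\label{lem:signal}
Let $\mu<1/2$. By adding new variables and $\mu$-admissible terms owned by them, one can produce the following from given signals.
\begin{enumerate}
\item[(a)] The signal $1-y$, and the maximum and the minimum of any set of signals.
\item[(b)] For rational $t\in[0,1]$, a signal $H_t(y)$ equal to $0$ if $y\leq t-\frac1{32}$ and to $1$ if $y\geq t+\frac1{32}$.
\item[(c)] For any $\zeta>1/r$, an \emph{indicator} of $y$. This is an onramp $o$ with $s_o=d_o$ if $y=0$ and $s_o\leq\zeta d_o$ if $y=1$.
\end{enumerate}
The new variables are functions of the given ones. Their number is linear in the number of inputs in (a), and depends only on $\mu$ and $\zeta$ in (b) and (c).
\end{lemma}

\begin{proof}
(a) A variable that owns the terms $1-y_i$ equals $1-\min_iy_i$. Compositions of this operation give all three functions.

(b) Put $y'=\max\{0,1+(g-1)t-gy\}$ and $y''=\max\{0,1-y'\}$. Then $y''=\clip(t+g(y-t))$. Repeating this step $q$ times gives $\clip(t+g^q(y-t))$, and it suffices to have $g^q\geq32$.

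(c) We use the unscaled variables. Let $x^{(0)}=\delta y$ and $b_0=\delta$, and define
\[
b_{j+1}=\frac{rb_j}{1+rb_j},\qquad x^{(j+1)}=\max\{0,\ b_{j+1}-r(1-b_{j+1})x^{(j)}\}.
\]
These terms satisfy \eqref{eq:adm}. The step sends $0$ to $b_{j+1}$ and $b_j$ to $0$. So for even $J$, the variable $x^{(J)}$ is $0$ if $y=0$ and $b_J$ if $y=1$. Since $1/b_{j+1}=1+1/(rb_j)$ and $r>1$, we have $1-b_J\to1/r$. Take for $o$ the onramp of $x^{(J)}$, with $J$ even and large.
\end{proof}

We reduce from the problem \textsc{Pure-Circuit}, which is PPAD-complete \cite{Pure}. An instance consists of nodes and gates, with each node an output of exactly one gate. The task is to label the nodes with $0$, $1$, or $\bot$ subject to two kinds of constraints.
\begin{itemize}
\item A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
\item A PURIFY gate has one input and two outputs. At least one output is $0$ or $1$. If the input is $0$ or $1$, both outputs equal it.
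\end{itemize}

\begin{thm}
\label{thm:hard}
Let $\mu<1/2$ and $1\leq\kappa<\sqrt r$. For networks with share at least $\mu$, it is PPAD-hard to find a vector within the factor $\kappa$ of some equilibrium. This holds already for the networks (R1), and for the networks (R2) when $\mu=2^{-p}$.
\end{thm}

\begin{proof}
Given an instance of \textsc{Pure-Circuit}, introduce a signal $y_i$ for each node. Using Lemma \ref{lem:signal}, impose
\begin{align*}
y_k&=1-H_{1/2}(\max\{y_i,y_j\})&&\text{for NOR with inputs $i,j$ and output $k$},\\
y_j&=H_{1/3}(y_i),\quad y_k=H_{2/3}(y_i)&&\text{for PURIFY with input $i$ and outputs $j,k$}.
\end{align*}
The last step of each construction has the form $\max\{0,1-y'\}$ with $y'\geq0$, so the $y_i$ do lie in $[0,1]$. Fix $\zeta$ with $1/r<\zeta<1/\kappa^2$. For every node, add indicators of $H_{1/8}(y_i)$ and of $H_{7/8}(y_i)$. The network of this system is built in polynomial time.

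Let $\hat s$ be within the factor $\kappa$ of an equilibrium, and let $y$ be the corresponding solution from Lemma \ref{lem:gate}. Say that an indicator $o$ \emph{reads} $0$ if $\hat s_o\geq d_o/\kappa$, and reads $1$ otherwise. Since $\kappa\zeta<1/\kappa$, the reading equals the indicated signal whenever that signal is $0$ or $1$.

Label node $i$ with $0$ if its first indicator reads $0$, with $1$ if its second indicator reads $1$, and with $\bot$ otherwise. Then
\[
y_i=0\ \Longrightarrow\ \text{label }0\ \Longrightarrow\ y_i<\tfrac5{32},\qquad
y_i=1\ \Longrightarrow\ \text{label }1\ \Longrightarrow\ y_i>\tfrac{27}{32}.
\]
In particular, no node receives both labels.

At a NOR gate, two inputs labeled $0$ force $y_k=1$, and an input labeled $1$ forces $y_k=0$. At a PURIFY gate, an input labeled $0$ or $1$ forces both $y_j$ and $y_k$ to that value. Whatever the input, $y_j=1$ if $y_i\geq1/2$ and $y_k=0$ if $y_i\leq1/2$. The labeling therefore solves the instance.
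\end{proof}

Taking $p$ large shows that, on identical roads with two-way merges, prediction within any constant factor is PPAD-hard.

\subsection{Share one half}

At $\mu=1/2$, Theorem \ref{thm:upper} approximates the unique equilibrium within the factor $1+\epsilon$ in time polynomial in the input size and $1/\epsilon$. Exact computation faces a different obstacle.

A \emph{discounted payoff game} is played on a finite directed graph in which every vertex has an outgoing edge. It has rational rewards $c_{ij}\in[0,1]$ and a rational discount $\omega\in(0,1)$. Its \emph{values} $y_i\in[0,1]$ are the unique solution of
\begin{equation}
\label{eq:game}
y_i=\mathop{\mathrm{opt}}_{(i,j)}\big((1-\omega)c_{ij}+\omega y_j\big),
\end{equation}
where $\mathrm{opt}$ is a maximum or a minimum over outgoing edges, as specified for each vertex. Mean payoff games and parity games reduce to computing these values \cite{ZP,Jurdzinski}.

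\begin{prop}
\label{prop:game}
Computing the values of a discounted payoff game reduces in polynomial time to computing the unique equilibrium of a network with share $1/2$, identical ordinary links, and at most one merge per route.
\end{prop}

\begin{proof}
Let $g=(1+\omega)/2$ and $g'=\omega/g$, so that $g'\leq g<1$. For each vertex $j$, add a variable $z_j$ that owns the term $1-gy_j$. At a maximizing vertex $i$, let $y_i$ own the terms $(1-\omega)c_{ij}+g'-g'z_j$. At a minimizing vertex $i$, let a new variable $z_i'$ own the terms $(1-(1-\omega)c_{ij})/g'-gy_j$, and let $y_i$ own the term $1-g'z_i'$. By substitution, the values \eqref{eq:game} extend to a solution of these equations.

All constant parts are at most $2/g'$. Multiply all variables by $(1-g)g'/2$. Each constant part $b$ then satisfies $g\leq1-b$, so \eqref{eq:adm} holds with $r=1$. By Theorem \ref{thm:upper}(a), the network (R1) has only one equilibrium. By Lemma \ref{lem:gate}, it encodes the values.
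\end{proof}

\subsection{Exact computation}

Recall that FIXP \cite{EY} is the class of problems that reduce to finding a fixed point of a continuous self-map of a polytope, where the map is given by a circuit over $\{+,-,\times,/,\max,\min\}$ with rational constants. A reduction builds its instance in polynomial time and recovers each coordinate of a solution as a rational affine function of one coordinate. We use two results of \cite{EY}. Finding a Nash equilibrium of a three-player game is FIXP-complete. If the circuit multiplies and divides only by constants, then finding an exact rational fixed point is in PPAD.

\begin{thm}
\label{thm:exact}
With no restriction on the share, computing an equilibrium exactly is
\begin{enumerate}
\item[(a)] PPAD-complete for networks whose ordinary links are capped, and
\item[(b)] FIXP-complete for networks whose ordinary links are linear.
\end{enumerate}
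Hardness holds already when every junction has at most two incoming links.
\end{thm}

The proof is given in Appendix \ref{app:exact}. The difference between the two cases arises when two queued links that are not similar meet at a merge. Their flows are then related nonlinearly, which allows the network to multiply.

\section{The value of ramp metering}
\label{sec:meter}

A \emph{metered trajectory} is a solution of the dynamics in which the demand of each onramp is replaced by $\min\{D_l(\rho_l),u_l(t)\}$, for measurable functions $u_l\geq0$. These functions may be generated by feedback. The next bound does not require convergence to an equilibrium.

\begin{thm}
\label{thm:meter}
Consider a network with share at least $\mu\in(0,1]$. Let $\fout_l$ and $\tilde f^{\mathrm{out}}_l$ be the outflows along an unmetered and a metered trajectory, from arbitrary initial states. Then every onramp $l$ satisfies
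\[
\liminf_{T\to\infty}\frac1T\int_0^T\fout_l\,dt\ \geq\ \mu\,\limsup_{T\to\infty}\frac1T\int_0^T\tilde f^{\mathrm{out}}_l\,dt .
\]
\end{thm}

The proof is given in Appendix \ref{app:meter}.

\begin{example}
\label{ex:gain}
For rational $\mu\leq1/2$, the constant cannot be improved, even for total throughput. Let $x_1$ own the $\mu$-admissible term $(1-\mu)-(1-\mu)x_2$ and $N$ copies of the constant term $0$, and let $x_2$ own no term. Then $d_1=N+1$ and $d_2=1-\mu$. The unique equilibrium is $s=(\mu d_1,d_2)$, whereas closing onramp $2$ permits $s=(d_1,0)$. If the onramp demand functions attain their limits, both are realized by trajectories with constant flows. The ratio of the throughputs tends to $1/\mu$ as $N\to\infty$.
\end{example}

Now let $T^\star$ be the largest throughput of a feasible vector. This is the value of the linear program in \cite[Theorem 1]{CA}, which constant metering attains at equilibrium. Let $T_{\min}$ be the infimum of the throughput over the unmetered equilibria, and define the \emph{gain} $G=T^\star/T_{\min}$. Lemma \ref{lem:share} gives $1\leq G\leq1/\mu$.

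\begin{thm}
\label{thm:gain}
Consider networks with share at least $\mu\leq1/2$. The gain can be estimated within the factor $\kappa$ in polynomial time if $\kappa>\sqrt r$. Doing so is NP-hard if $1\leq\kappa<\sqrt r$, already for the networks named in Theorem \ref{thm:hard}.
\end{thm}

\begin{proof}
The first claim follows from Theorem \ref{thm:upper}(b) and linear programming.

For the second, choose rational $\zeta>1/r$ and $\epsilon>0$ with
\begin{equation}
\label{eq:gap}
\kappa^2(1+\epsilon)(\zeta+\epsilon)<1 .
\end{equation}
Given a 3-CNF formula, introduce signals $y_i=\max\{0,1-\bar y_i\}$ and $\bar y_i=\max\{0,1-y_i\}$ for its literals. The solutions of these equations are all pairs with $y_i\in[0,1]$ and $\bar y_i=1-y_i$. Use Lemma \ref{lem:signal} to form the signal $\psi$, the minimum over clauses of the largest literal in the clause. Add an indicator $o$ of $H_{3/4}(\psi)$.

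Let $B$ be the sum of the input flows of the other onramps. All weights are bounded by a constant, so $B$ is at most linear in the size of the formula. Give the variable of $o$ a further $\lceil B/\epsilon\rceil$ copies of the constant term $0$. This changes neither the solutions nor $B$, and it ensures $B\leq\epsilon d_o$. Setting all $y_i=1/2$ gives an equilibrium with $s_o=d_o$. Hence
\[
d_o\leq T^\star\leq(1+\epsilon)d_o .
\]

If the formula is unsatisfiable, rounding any $y$ leaves some clause false, so $\psi\leq1/2$. Every equilibrium then has $s_o=d_o$, and $G\leq1+\epsilon$. If the formula is satisfiable, some equilibrium has $\psi=1$ and throughput at most $(\zeta+\epsilon)d_o$, so $G\geq1/(\zeta+\epsilon)$. By \eqref{eq:gap}, an estimate within the factor $\kappa$ distinguishes the two cases.
\end{proof}

\section{Conclusions}

For acyclic PP/FIFO networks with constant inputs, the share determines the worst-case gain of ramp metering, the worst-case spread of the equilibria, and the factor at which prediction becomes PPAD-hard. Once the share falls below one half, predicting the unmetered steady state is PPAD-hard, although optimizing the metered one remains a linear program. We have not settled prediction at the factor exactly $\sqrt r$. For $\mu=1/2$, this is exact computation, which by Proposition \ref{prop:game} includes solving mean payoff games. It would also be useful to know which of the equilibria studied here attract nearby trajectories.

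\appendix
\section{Remaining Proofs}

\subsection{Proof of Theorem \ref{thm:exact}}
\label{app:exact}

\begin{proof}
(membership) For a capped link, $\lambda_k(f)=f/C_k$. The map \eqref{eq:map} is then a circuit that multiplies only by constants, so the problem is in PPAD by Proposition \ref{prop:map}. Together with Theorem \ref{thm:hard} for $\kappa=1$, this proves (a). For a linear link,
\[
\lambda_k(f)=\frac{f}{\max\{C_k,\ a_k(\jam_k-f/a_k')\}},
\]
so the problem is in FIXP.

It remains to prove FIXP-hardness. We build a network in which every equilibrium encodes a Nash equilibrium of a given three-player game. Unless specified otherwise, a link of capacity $C$ has demand $C\rho$ and supply $C(2-\rho)$.

(affine operations) Let $\ell$ be a rational affine function of variables $x_i\in[0,1]$. A variable that owns the term $\frac12-\frac12x_i$ equals $(1-x_i)/2$. Using such variables, we can write $1-\ell$ as a constant minus a positive combination of variables. Then $\eta(1-\ell)$ is a term \eqref{eq:term} for small rational $\eta>0$. The equations
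\[
x'=\max\{0,\eta(1-\ell)\},\qquad x''=\max\Big\{0,\frac12-\frac{x'}{2\eta}\Big\}
\]
give $2x''=\clip(\ell)$. We may therefore introduce quantities $y=2x''$ that satisfy arbitrary equations $y=\clip(\ell)$, including circular ones.

(reciprocals) Let $y\in[0,1]$ be such a quantity. Introduce another one, $w=2x_0$, whose equation is given in \eqref{eq:feedback} below. Add two onramps with variables $x_1,x_2$ that own no terms. Their values will be set by the following subnetwork instead. Write $z_i=1-x_i$.

A link $n_i$ of weight $1$ leaves the junction of onramp $i$, for $i=1,2$. Both have demand $\rho$. Their supplies are $6-\rho$ and $(6-\rho)/2$, so their capacities are $3$ and $2$, and their levels are
\[
\frac{z_1}{6-z_1}\qquad\text{and}\qquad\frac{z_2}{6-2z_2}.
\]
They merge into a link $m$ of capacity $2$. A link $e$ of weight $3/2$ and capacity $26$ leaves the junction of onramp $0$. It merges with $m$ into a link $m'$ of capacity $13/8$, which ends in a sink. All split ratios at these merges are $1$.

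Consider an equilibrium. The capacity constraint on $m'$ reads
\begin{equation}
\label{eq:sum}
z_1+z_2\leq\frac{1+6w}{8}.
\end{equation}
Of the five new links, only $m'$ can be at capacity. When it is, $f_m/C_m\geq1/16>f_e/C_e$, so $e$ does not lead. Hence no blocking route uses $e$. By (G1), (G2), and Proposition \ref{prop:char}, all equations $y=\clip(\ell)$ therefore remain valid when copies of this subnetwork are attached.

In particular $w\leq1$, so \eqref{eq:sum} shows that onramps $1$ and $2$ are both blocked. By (G2), their blocking routes must run through $n_i$, $m$, and $m'$. Thus equality holds in \eqref{eq:sum}, and $n_1$ and $n_2$ have equal levels. The latter means
\[
z_2=\frac{6z_1}{6+z_1}.
\]
It follows that $0<z_2<z_1$. Hence $z_1<1/8$ if $w=0$, and $z_1>7/16$ if $w=1$. We give $w$ the equation
\begin{equation}
\label{eq:feedback}
w=\clip\Big(w+\frac{1+y}{5}-z_1\Big).
\end{equation}
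If $z_1<(1+y)/5$, then $w=1$ and $z_1>7/16>2/5$, a contradiction. If $z_1>(1+y)/5$, then $w=0$ and $z_1<1/8<1/5$, again a contradiction. So $z_1=(1+y)/5$, and
\[
\frac{6-z_2}{180}=\frac1{31+y}.
\]
Thus the reciprocal of any affine expression with value in $[31,32]$ is available as another affine expression.

(products) We obtain squares from reciprocals, an idea used in \cite{AAM}. Let $c=63/2$ and $|t|\leq1/2$. Then
\[
\frac{c^2}{2}\Big(\frac1{c+t}+\frac1{c-t}\Big)=\frac{c^3}{c^2-t^2}\in[31,32],
\]
and the reciprocal of this number is $1/c-t^2/c^3$. Three reciprocals therefore yield $t^2$. For $y,y'\in[0,1]$, we obtain
\[
yy'=4\Big(\frac{y+y'}4\Big)^2-4\Big(\frac{y-y'}4\Big)^2 .
\]

(games) Take a three-player game with rational payoffs, scaled to $[0,1]$. Introduce a quantity $q_{ia}$ for each player $i$ and action $a$, and a quantity $\nu_i$ for each player. Let $U_{ia}(q)$ be the bilinear expression for the expected payoff of action $a$. By the preceding steps, a network of polynomial size enforces
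\[
q_{ia}=\clip(q_{ia}+\pi_{ia}-\nu_i),\qquad \nu_i=\clip\Big(\nu_i+\sum_aq_{ia}-1\Big),
\]
where $\pi_{ia}=\frac13+\frac13\clip(U_{ia}(q))$.

If $\sum_aq_{ia}>1$, then $\nu_i=1$, which forces $q_{ia}=0$ for all $a$. If $\sum_aq_{ia}<1$, then $\nu_i=0$, which forces $q_{ia}=1$ for all $a$. Both are impossible. So each $q_i$ is a probability vector, and $\pi_{ia}=(1+U_{ia}(q))/3$.

Suppose that $q_{ia}>0$. Then $\pi_{ia}\geq\nu_i$. Every other action $a'$ has $q_{ia'}<1$, and hence $\pi_{ia'}\leq\nu_i$. Thus $a$ is a best response, and $q$ is a Nash equilibrium. By \eqref{eq:code}, each $q_{ia}$ is a rational affine function of one onramp flow, as required.
\end{proof}

\subsection{Proof of Theorem \ref{thm:meter}}
\label{app:meter}

\begin{proof}
(metered trajectory) Let $F_j(T)=\int_0^T\tilde f^{\mathrm{out}}_j\,dt$ and $\tilde s_l=\limsup_{T\to\infty} F_l(T)/T$. Clearly $\tilde s_l\leq\bar d_l$. Ordinary links have bounded densities, so $F_k(T)=\sum_{j\in\Ramps}P_{kj}F_j(T)+O(1)$ for $k\in\OLinks$. The inflow of $k$ is at most $C_k$ when $\rho_k>\crit_k$, and its outflow is at most $C_k$ otherwise. Hence
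\[
\frac{d}{dt}\max\{0,\rho_k-\crit_k\}\leq C_k-\tilde f^{\mathrm{out}}_k
\]
almost everywhere, and $F_k(T)\leq C_kT+O(1)$. We conclude that
\begin{equation}
\label{eq:metered}
\tilde s_l\leq\bar d_l,\qquad P_{kl}\tilde s_l\leq C_k\quad\forall k\in\OLinks.
\end{equation}

(unmetered trajectory) Define
\[
\theta_v=\liminf_{t\to\infty}\alpha^v(\rho(t)),\qquad h_j=\gamma_j(\theta_{\sigma(j)}),\qquad \rho_j^*=\bar\rho_j(h_j).
\]
Then $\theta_{\sigma(j)}D_j(\rho_j^*)=h_j$ for every link, and $S_j(\rho_j^*)=h_j$ for every ordinary link.

We claim that $\limsup_{t\to\infty}\rho_j(t)\leq\rho_j^*$. This is trivial for onramps. For an ordinary link and $\epsilon>0$, at times when $\rho_j\geq\rho_j^*+\epsilon$ we have
\[
\dot\rho_j\leq S_j(\rho_j^*+\epsilon)-\alpha^{\sigma(j)}D_j(\rho_j^*)\leq S_j(\rho_j^*+\epsilon)-S_j(\rho_j^*)+o(1)
\]
as $t\to\infty$. The right side is eventually below a negative constant, which proves the claim.

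Suppose that $\theta_v<1$. Choose times tending to infinity along which $\alpha^v\to\theta_v$ and \eqref{eq:rule} is tight for one fixed $k\in\Lout_v$. By the claim,
\[
h_k\leq\theta_v\sum_j\beta_{jk}D_j(\rho_j^*)=\sum_j\beta_{jk}\gamma_j(\theta_v).
\]
So \eqref{eq:share} gives $\beta_{jk}h_j\geq\mu_{jk}h_k$ for every $j\in\Lin_v$.

Now fix an onramp $l$. If $\theta_{\sigma(l)}=1$, then $h_l=C_l$. Otherwise, follow the links just found until reaching a link $k$ with $\theta_{\sigma(k)}=1$. This link has $h_k=C_k$, and chaining the inequalities gives $P_{kl}h_l\geq\mu C_k$. In both cases, \eqref{eq:metered} yields
\begin{equation}
\label{eq:final}
\min\{d_l,h_l\}\geq\mu\tilde s_l .
\end{equation}

Finally, let $c<h_l=\theta_{\sigma(l)}C_l$. Whenever $t$ and $\rho_l(t)$ are both sufficiently large, $\fout_l\geq c$. Therefore $\rho_l(T)\leq\max\{0,d_l-c\}\,T+O(1)$, and
\[
\int_0^T\fout_l\,dt=d_lT-\rho_l(T)+\rho_l(0)\geq\min\{d_l,c\}\,T-O(1).
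\]
Dividing by $T$, letting $T\to\infty$ and then $c\to h_l$, and using \eqref{eq:final} completes the proof.
\end{proof}

\end{document}
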